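\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,hmargin={2.5cm,2.5cm},vmargin={3cm,3cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\emp}{\mathrm{emp}}

\begin{document}

\title{\textbf{Compressed sensing for non-Cartesian acquisitions\\ beyond Kadec's threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How far can Fourier samples be moved off the Cartesian grid before compressed sensing becomes more expensive? We let each of the $n$ frequencies move arbitrarily by at most $\alpha<1/2$ grid steps. Beyond Kadec's constant $1/4$, the Fourier matrix is no longer uniformly well conditioned. In this range we determine the worst-case exponent of the sparsity $s$ in the number of measurements needed by basis pursuit. Under uniform subsampling it is $2\alpha/(1-2\alpha)$. An explicit variable density lowers it to $4\alpha$, and no choice of rows does better. With the same density and random signs, $O(s\ln^2 n)$ measurements suffice for every $\alpha<1/2$.
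\end{abstract}

\section{Introduction}

In compressed sensing (CS) one observes $y=Ax$, where $A\in\C^{m\times n}$ has few rows and $x\in\C^n$ is $s$-sparse, that is, at most $s$ of its entries differ from zero. The standard decoder is basis pursuit:
\begin{equation}\label{BP}
\min_{v\in\C^n,\ Av=y}\|v\|_1 .
\end{equation}
If the rows of $A$ are drawn uniformly from the discrete Fourier matrix, then of the order of $s\ln n$ rows suffice to recover a given $x$ \cite{CRT,CP}. For a general unitary matrix $A_0$ with rows $a_k^*$, one uses a variable density. The classical choice is proportional to $\|a_k\|_\infty^2$, and it can be refined using the support of $x$ \cite{ABB}.

Fourier matrices with non-Cartesian frequencies, such as those arising in MRI, are in general not unitary. The theory of \emph{anisotropic} CS \cite{KG,AS,BDJR} covers them at the price of a condition number, either of $A_0$ or of its restrictions to sparse vectors. Ciuciu and Kazeykina \cite{CK} treat a square invertible $A_0$ and a signal with random signs. They express their bound through the dual vectors $(A_0^*A_0)^{-1}a_k$ and find the density that minimises it. They leave the analysis of concrete non-Cartesian frequencies to later work.

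Their setting suggests a quantitative question. Suppose that every Cartesian frequency is displaced, in an arbitrary but known way, by at most $\alpha$ grid steps. \emph{For which $\alpha$ is the number of measurements still linear in the sparsity, and does a variable density help?} All entries of $A_0$ have the same modulus, so the classical rule recommends uniform sampling for every $\alpha$.

For $\alpha<1/4$ the answer is known. The discrete form of Kadec's theorem \cite{K,MS,YT} bounds the condition number of $A_0$ independently of $n$, and \cite{BDJR} then gives a linear bound. For $\alpha\ge1/4$, no $L^p$ Marcinkiewicz--Zygmund norm equivalence holds uniformly over the grids \cite{MS}. Austin and Trefethen \cite{AT} conjectured that $\|A_0^{-1}\|=O(n^{4\alpha-1})$ for $1/4<\alpha<1/2$, and Chen, Lin and Zhang \cite{CLZ} nearly confirmed this. Inserted in a recovery theorem, such an estimate costs a power of $n$. L\'opez and Y{\i}lmaz \cite{LY} study random displacements, under assumptions on their law that keep the expected Gram matrix well conditioned. For arbitrary displacements beyond $1/4$, we know of no earlier recovery bound that is polylogarithmic in $n$.

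We answer the question for all $\alpha<1/2$. For $1/4\le\alpha<1/2$, the table gives the infimum of the exponents $\gamma$ such that $s^\gamma$ measurements, up to constants and logarithmic factors, suffice on every grid.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc}
 & uniform density & best density\\ \hline
random signs & $2\alpha/(1-2\alpha)$ & $1$\\
arbitrary signs & $2\alpha/(1-2\alpha)$ & $4\alpha$
\end{tabular}
\end{center}
One explicit density, depending only on the grid, attains both entries of the last column. Thus the two ingredients of \cite{CK}, random signs and a density built from the dual vectors, together keep the cost linear for all $\alpha<1/2$. If either is removed, linearity is lost beyond $1/4$. For $\alpha=0.4$ the three exponents are $1$, $1.6$ and $4$.

Several of our tools are classical. The study of exponential systems through Muckenhoupt weights of a generating function goes back to Pavlov (see \cite{HNP}), and was carried out for polynomials in \cite{CZ,MS}. We apply it to a fractional power of the usual weight, which is still a Muckenhoupt weight beyond $1/4$. The proof for random signs uses the golfing scheme \cite{G,CP} with dual vectors as in \cite{KG,CK}, preceded by a ridge regression. The counterexamples start from power singularities, as does Levinson's example for the constant $1/4$ \cite{Lev}.

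Section~\ref{sec:not} fixes the notation and Section~\ref{sec:main} states the results. The recovery bounds are proved in Section~\ref{sec:proof}, and the matching lower bounds in Section~\ref{sec:opt}. The results that we quote are collected in the Appendix.

\section{Notation}\label{sec:not}

Let $n\ge2$ and $0\le\alpha<1/2$. Rows and columns are indexed by $0,\dots,n-1$. An \emph{$\alpha$-grid} is a family of nodes on the unit circle $\T$ of the form
\[
z_k=e^{2\pi\ii(k+\delta_k)/n},\qquad \delta_k\in[-\alpha,\alpha].
\]
Its Fourier matrix $A_0=n^{-1/2}(z_k^j)_{k,j}$ is invertible, since the nodes are distinct. We denote its rows by $a_k^*$. For $v\in\C^n$ put $f_v(z)=\sum_jv_jz^j$. Then $a_k^*v=n^{-1/2}f_v(z_k)$, and $|f_v|\le\|v\|_1$ on $\T$.

A \emph{density} is a probability vector $\nu=(\nu_k)$. We draw $k_1,\dots,k_m$ independently from $\nu$ and set
\[
A=\frac1{\sqrt m}\Big(\frac{a_{k_t}^*}{\sqrt{\nu_{k_t}}}\Big)_{t=1}^m,\qquad
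\|f\|_\nu^2=\sum_k\nu_k|f(z_k)|^2,\qquad
\|f\|_\emp^2=\frac1m\sum_{t=1}^m|f(z_{k_t})|^2 .
\]
We say that $x$ is \emph{recovered} if it is the unique minimiser of \eqref{BP} with $y=Ax$. For a set $S$ of indices, $v_S$ is obtained from $v$ by setting the entries outside $S$ to zero. A vector with support $S$ has \emph{random signs} if $(\sgn x_j)_{j\in S}$ is a Rademacher or Steinhaus sequence independent of $A$.

Let $X=(A_0^*A_0)^{-1}$ and $\ell_k=n^{-1/2}Xa_k=n^{-1/2}A_0^{-1}e_k$. Then $f_{\ell_k}$ is the Lagrange polynomial of the node $z_k$, and
\begin{equation}\label{lagrange}
v=\sum_kf_v(z_k)\,\ell_k\qquad(v\in\C^n).
\end{equation}
Define
\[
D=\sum_k\|\ell_k\|_\infty=\sum_k\|a_k\|_\infty\|Xa_k\|_\infty,\qquad
\nu_k^\star=\frac{\|\ell_k\|_\infty}{D}.
\]
Since $f_{\ell_k}(z_k)=1$, we have $\|\ell_k\|_\infty\ge1/n$ and $D\ge1$. For our matrices, the support-dependent density of \cite{CK} is
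\[
\nu_k^S\ \propto\ \big(\|(\ell_k)_S\|_1\,\|(\ell_k)_S\|_\infty\big)^{1/2}.
\]
If $|S|=s$, the right-hand side lies between $\|(\ell_k)_S\|_2$ and $\sqrt s\,\|\ell_k\|_\infty$. Hence both $\nu=\nu^\star$ and $\nu=\nu^S$ satisfy
\begin{equation}\label{dominate}
\|(\ell_k)_S\|_2\le D\sqrt s\;\nu_k\qquad\text{for all }k.
\end{equation}

Integrals over $\T$ are taken with respect to normalised Lebesgue measure. The Poisson kernel is $P_\rho(\zeta)=(1-\rho^2)/|1-\rho\zeta|^2$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\alpha$ and on the exponent $p$ or $\gamma$ of the statement at hand.

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:random}
Consider any $\alpha$-grid with $\alpha<1/2$, and let $0<\varepsilon<1$. Let $x$ have a fixed support $S$ of size $s$ and random signs. If the rows are drawn from $\nu^\star$, or from $\nu^S$, and
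\[
m\ge C\,s\ln^2(8n/\varepsilon),
\]
then $x$ is recovered with probability at least $1-\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:all}
Consider any $\alpha$-grid with $\alpha<1/2$. Let $0<\varepsilon<1$, and let $1<p\le2$ satisfy $2\alpha p<1$. In each of the following cases, with probability at least $1-\varepsilon$, all $s$-sparse vectors are recovered simultaneously:
\begin{itemize}
\item[(a)] the density is $\nu^\star$ and $m\ge C\,s^{2/p}\ln^3(8n/\varepsilon)$;
\item[(b)] the density is uniform and $m\ge C\,s^{1/(p-1)}\ln^3(8n/\varepsilon)$.
\end{itemize}
\end{theorem}

The case $p=2$ is the known range $\alpha<1/4$. For $\alpha\ge1/4$, the two exponents tend to $4\alpha$ and $2\alpha/(1-2\alpha)$ as $p\to1/(2\alpha)$. Neither limit can be lowered.

\begin{theorem}\label{thm:lower}
Let $1/4<\alpha<1/2$.
\begin{itemize}
\item[(a)] For all $s\ge3$ and $n\ge Cs^4$ there are an $\alpha$-grid and an $s$-sparse vector $x$ with the following property. For every matrix $A$ formed from at most $c\,s^{4\alpha}$ rows of $A_0$, the vector $x$ is not a minimiser of \eqref{BP}.
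\item[(b)] Let $1<\gamma<2\alpha/(1-2\alpha)$. For all large $s$ there are $n\le s^C$, an $\alpha$-grid and a set $S$ of size $s$ with the following property. If $m\le s^\gamma$ rows are drawn uniformly, then with probability at least $2/3$ the kernel of $A$ contains a non-zero vector supported in $S$. Moreover, a vector with support $S$ and random signs fails to be recovered with probability at least $1/3$.
\end{itemize}
\end{theorem}

In both parts $n$ can be taken polynomial in $s$, so logarithmic factors do not affect the exponents. The obstruction in (b) persists for a decoder that is told the support. The entry $1$ of the table is also optimal, because fewer than $s$ rows always leave a non-zero kernel vector supported in $S$.

\begin{rem}
Theorem~\ref{thm:random} justifies the density of \cite{CK} on perturbed grids, but does not follow from the bound proved there. That bound requires $m\gtrsim\Theta_S^2\ln^2(8n/\varepsilon)$, where in our setting $\Theta_S\ge\sum_k\|(Xa_k)_S\|_2$. Since $s=\sum_ka_k^*(Xa_k)_S\le\sqrt{s/n}\;\Theta_S$, we have $\Theta_S^2\ge ns$ on every grid.
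\end{rem}

\begin{rem}
The restriction $\alpha<1/2$ is necessary. For even $n$ and $\delta_k=(-1)^k/2$, every node satisfies $z_k^{n/2}=\ii$. Then $A_0e_{n/2}=\ii A_0e_0$, and even $e_0$ is not recovered.
\end{rem}

\begin{rem}
The results extend to block acquisition along displaced parallel lines. Consider an $n\times n'$ image, and let the $k$-th block be a full Cartesian readout line at the phase-encoding position $k+\delta_k$. An inverse discrete Fourier transform along the readout splits \eqref{BP} into $n'$ problems with the same matrix $A$. Hence Theorem~\ref{thm:random} for $\nu^\star$, and Theorem~\ref{thm:all}, hold with $m$ the number of lines, $s$ the largest sparsity of a column, and $nn'$ in the logarithms.
\end{rem}

\section{Proof of the recovery bounds}\label{sec:proof}

Both theorems rest on a deterministic substitute for Kadec's theorem. Put
\[
\omega(z)=\prod_k(1-\bar z_kz),\qquad b_k=\frac{n}{|\omega'(z_k)|}.
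\]
The $b_k$ are the moduli of the barycentric weights, normalised to equal $1$ on the Cartesian grid.

\begin{prop}\label{prop:main}
Let $1<p\le2$, $2\alpha p<1$ and $q=p/(p-1)$. On every $\alpha$-grid:
\begin{itemize}
\item[(i)] $\frac1n\sum_kb_k^p\le C$;
\item[(ii)] $\|v\|_q^2\le\frac Cn\sum_kb_k^{2-p}|f_v(z_k)|^2$ for all $v\in\C^n$;
\item[(iii)] $D\le C$, and $\nu_k^\star\ge c\max(1,b_k)/n$ for all $k$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{The argument of $\omega$.} Let $z=\rho\zeta$ with $0\le\rho<1$ and $\zeta\in\T$, and let $t_k=2\pi k/n$. We use the continuous arguments that vanish at $z=0$. We have
\[
\frac{d}{dt}\arg(1-ze^{-\ii t})=\frac{P_\rho(\zeta e^{-\ii t})-1}{2},\qquad
\prod_k(1-ze^{-\ii t_k})=1-z^n .
\]
Therefore, with $\phi=\frac\pi n\sum_k\delta_k$,
\[
\arg\omega(z)+\phi=\arg(1-z^n)+\frac12\sum_k\int_0^{2\pi\delta_k/n}P_\rho(\zeta e^{-\ii t_k-\ii t})\,dt .
\]
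The last sum is largest when all $\delta_k=\alpha$ and smallest when all $\delta_k=-\alpha$. Also
\begin{equation}\label{alias}
\sum_kP_\rho(\zeta e^{-\ii t_k})=nP_{\rho^n}(\zeta^n)\le n\,\frac{1+\rho^n}{1-\rho^n}\qquad(\zeta\in\T).
\end{equation}
It follows that
\[
|\arg\omega(z)+\phi|\le\arcsin\rho^n+\pi\alpha\,\frac{1+\rho^n}{1-\rho^n}.
\]
Fix $\psi$ with $\pi\alpha<\psi<\pi/(2p)$. Choose $\tau=\tau(\alpha,p)$ so large that the right-hand side is at most $\psi$ for $\rho\le r:=e^{-\tau/n}$. Then $\Omega(z)=e^{\ii\phi}\omega(rz)$ has no zero on the closed unit disc, satisfies $|\arg\Omega|\le\psi$ there, and has $|\Omega(0)|=1$.

Write $w=|\Omega|$ on $\T$. For real $\mu$ with $|\mu|\le p$ we have $|\Omega|^\mu\le\re\Omega^\mu/\cos(p\psi)$, and $\re\Omega^\mu$ is harmonic. Thus
\begin{equation}\label{poisson}
\int P_\rho(\zeta\bar\zeta_0)\,w(\zeta)^\mu\,d\zeta\le C|\Omega(\rho\zeta_0)|^\mu\qquad(0\le\rho<1,\ \zeta_0\in\T).
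\end{equation}
In particular $\int w^\mu\le C$. The normalised indicator of any arc is bounded by an absolute constant times a Poisson kernel. Multiplying \eqref{poisson} for $\mu$ and $-\mu$, we conclude that $w^\mu$ has $A_2$ constant at most $C$. So Proposition~\ref{app:weights} applies to all these weights.

\emph{Separation of the nodes.} We have $|z_k-z_l|\ge c\dist(k-l,n\Z)/n$, and hence $\sum_{l\ne k}|z_k-z_l|^{-2}\le Cn^2$. For $u\in\T$, $|1-r^2u|^2\le(1-r^2)^2+|1-u|^2$. Since $1-r^2\le2\tau/n$, we get
\begin{equation}\label{bary}
|\Omega(rz_k)|\le(1-r^2)\,|\omega'(z_k)|\prod_{l\ne k}\Big(1+\frac{(1-r^2)^2}{|z_k-z_l|^2}\Big)^{1/2}\le\frac C{b_k}.
\end{equation}
Next, $|z_k-e^{\ii t_k}|\le\pi/n\le C(1-r)$, so $P_r(\zeta\bar z_k)\le CP_r(\zeta e^{-\ii t_k})$. By \eqref{alias},
\begin{equation}\label{sumP}
\sum_kP_r(\zeta\bar z_k)\le Cn\qquad(\zeta\in\T).
\end{equation}
Consequently, every $U\ge0$ that is subharmonic near the closed disc satisfies
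\begin{equation}\label{sub}
\frac1n\sum_kU(rz_k)\le C\int U .
\end{equation}
Taking $U=|\Omega|^{-p}$ and using \eqref{bary} proves (i).

\emph{Proof of (ii).} Let $f=f_v$. As $\deg f<n$, partial fractions give
\[
\frac{f(z)}{\omega(z)}=\sum_k\frac{c_k}{1-\bar z_kz},\qquad |c_k|=\frac{b_k}n|f(z_k)| .
\]
Thus $\zeta\mapsto f(r\zeta)/\omega(r\zeta)$ is the Riesz projection of $\sum_kc_kP_r(\zeta\bar z_k)$. Apply Proposition~\ref{app:weights} with the weight $w^p$, then the Cauchy--Schwarz inequality with \eqref{sumP}, and finally \eqref{poisson} and \eqref{bary}:
\begin{align*}
\int|f(r\zeta)|^2w^{p-2}
&\le C\int\Big|\sum_kc_kP_r(\zeta\bar z_k)\Big|^2w^p\\
&\le Cn\sum_k|c_k|^2\int P_r(\zeta\bar z_k)\,w^p
\le\frac Cn\sum_kb_k^{2-p}|f(z_k)|^2 .
\end{align*}
By H\"older's inequality,
\[
\int|f(r\zeta)|^p\le\Big(\int|f(r\zeta)|^2w^{p-2}\Big)^{p/2}\Big(\int w^p\Big)^{1-p/2}.
\]
The Fourier coefficients of $f(r\zeta)$ are $r^jv_j$, with $r^j\ge e^{-\tau}$. The Hausdorff--Young inequality therefore gives $\|v\|_q\le e^\tau(\int|f(r\zeta)|^p)^{1/p}$, and (ii) follows.

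\emph{Proof of (iii).} Let $\omega_{[j]}$ be the Taylor polynomial of $\omega$ of order $j$ at $0$, and let $\omega^\sharp=\max_{j<n}|\omega_{[j]}|$. The polynomial $f_{\ell_k}$ is $\omega(z)/(1-\bar z_kz)$ times a constant of modulus $b_k/n$. So its $j$-th coefficient has modulus $b_k|\omega_{[j]}(z_k)|/n$. Abel summation gives $\omega^\sharp(z_k)\le2r^{-2n}\omega^\sharp(r^2z_k)$. By \eqref{bary},
\[
\|\ell_k\|_\infty\le\frac Cn\,U(rz_k),\qquad\text{where } U(z)=\frac{\omega^\sharp(rz)}{|\Omega(z)|}.
\]
This $U$ is a maximum of moduli of analytic functions, so it is subharmonic. Moreover, $\omega^\sharp(r\zeta)$ is a maximum of moduli of Fourier partial sums of $\Omega$. By \eqref{sub} and Proposition~\ref{app:weights} with the weight $w^{-1}$,
\[
D\le C\Big(\int\omega^\sharp(r\zeta)^2w^{-1}\Big)^{1/2}\Big(\int w^{-1}\Big)^{1/2}
\le C\Big(\int w\Big)^{1/2}\Big(\int w^{-1}\Big)^{1/2}\le C .
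\]
Finally, $\omega_{[0]}=1$ gives $\|\ell_k\|_\infty\ge b_k/n$, and we already know that $\|\ell_k\|_\infty\ge1/n$.
\end{proof}

Every $\alpha<1/2$ admits such a $p$, so $D$ is bounded in terms of $\alpha$ alone. For one fixed coordinate of the $\ell_k$, sums of this type are the sums of quadrature weights studied in \cite{AT,YT}. Having the maximum over coordinates inside the sum is what allows one density to serve all supports.

Theorem~\ref{thm:random} needs two lemmas. Fix $S$ with $|S|=s\ge1$, and let $\mathcal V$ be the set of vectors with at most one non-zero entry outside $S$. Under a non-uniform density, $\|f_v\|_\nu$ may be much larger than $\|v\|_2$. The first lemma removes this source of variance.

\begin{lemma}\label{lem:ridge}
Draw $m_0\ge8(s+1)\ln(4s/\varepsilon)$ rows from a density $\nu$. There is a linear map $R$, determined by these rows, that fixes every vector annihilated by them and that satisfies, with probability at least $1-\varepsilon/4$,
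\begin{equation}\label{ridge}
\|f_{Rv}\|_\nu\le5\|v\|_2,\qquad\|Rv\|_1\le3\sqrt s\,\|v\|_2\qquad\text{for all }v\in\mathcal V.
\end{equation}
\end{lemma}

\begin{proof}
Here $\|\cdot\|_\emp$ refers to the $m_0$ rows. Let $Rv$ minimise $\|v'-v\|_2^2+\|f_{v'}\|_\emp^2$ among all $v'$ that agree with $v$ outside $S$. This map is linear, and $Rv=v$ when $\|f_v\|_\emp=0$.

On vectors $u$ supported in $S$, the random form $\|u\|_2^2+|f_u(z_k)|^2$ lies between $\|u\|_2^2$ and $(s+1)\|u\|_2^2$. It is therefore at most $s+1$ times its mean. By Proposition~\ref{app:chernoff}, with probability at least $1-\varepsilon/4$, all such $u$ satisfy
\[
\|f_u\|_\nu^2\le2\big(\|u\|_2^2+\|f_u\|_\emp^2\big).
\]
Let $v\in\mathcal V$ with $\|v\|_2=1$, and write $Rv=u+v_{S^c}$. The monomial $f_{v_{S^c}}$ has constant modulus $\|v_{S^c}\|_2\le1$ on $\T$. Comparison with $v'=v_{S^c}$ gives
\[
\|u-v_S\|_2^2+\|f_{Rv}\|_\emp^2\le1 .
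\]
Hence $\|u\|_2\le2$ and $\|f_u\|_\emp\le2$, so $\|f_u\|_\nu\le4$. Both bounds in \eqref{ridge} follow.
\end{proof}

\begin{lemma}\label{lem:batch}
Let $\nu$ satisfy \eqref{dominate}, and fix $R$ satisfying \eqref{ridge}. Draw $m'$ new indices $k_t$ from $\nu$, and define the linear map
\[
Ev=(Rv)_S-\frac1{m'}\sum_{t=1}^{m'}\frac{f_{Rv}(z_{k_t})}{\nu_{k_t}}\,(\ell_{k_t})_S .
\]
For each fixed $v\in\mathcal V$ and $0<\eta\le1$,
\[
\Pp\big(\|Ev\|_2>\eta\|v\|_2\big)\le2\exp\Big(-\frac{m'\eta^2}{200D^2s}\Big).
\]
\end{lemma}

\begin{proof}
Assume $\|v\|_2=1$ and call the summands $Y_t$. By \eqref{dominate}, $(\ell_k)_S=0$ whenever $\nu_k=0$. So \eqref{lagrange} gives $\E Y_t=(Rv)_S$. Also $\|Y_t\|_2\le D\sqrt s\,|f_{Rv}(z_{k_t})|$, and \eqref{ridge} gives
\[
\|Y_t\|_2\le3Ds,\qquad\E\|Y_t\|_2^2\le25D^2s .
\]
Apply Proposition~\ref{app:bernstein} to $Y_t-\E Y_t$ with $B=6Ds$, $\sigma^2=25m'D^2s$ and $u=m'\eta$. The condition $u\le\sigma^2/B$ holds because $D\ge1$.
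\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $\lambda=\ln(8n/\varepsilon)$ and $J=\lceil\log_2(4s)\rceil$. Let $\eta_j=1/2$ for $j<J$, and $\eta_J=1/(8\sqrt\lambda)$. We use one batch of rows for Lemma~\ref{lem:ridge}, and $J$ further batches of sizes
\[
m_j=\big\lceil200D^2s\,\eta_j^{-2}\ln(8nJ/\varepsilon)\big\rceil .
\]
By Proposition~\ref{prop:main}(iii), this takes at most $Cs\lambda^2$ rows. Condition on an initial batch for which \eqref{ridge} holds.

Let $E_j$ be the map of Lemma~\ref{lem:batch} for batch $j$, and put $T_jv=E_jv+v_{S^c}$. Each $T_j$ maps $\mathcal V$ into itself. If $v\in\ker A$, then $Rv=v$ and $E_jv=v_S$, so $T_jv=v$. Set $T=T_J\cdots T_1$.

The vector $T_{j-1}\cdots T_1e_i$ is independent of batch $j$. By Lemma~\ref{lem:batch} and a union bound over the $nJ$ pairs $(i,j)$, with probability at least $1-\varepsilon/4$,
\[
\|(T_j\cdots T_1e_i)_S\|_2\le\eta_j\|T_{j-1}\cdots T_1e_i\|_2\qquad\text{for all }i,j.
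\]
For $i\in S$ this gives $\|Te_i\|_2\le2^{-J}\le1/(4s)$. For $i\notin S$, induction shows that the left-hand side is always at most $1$, and so $\|(Te_i)_S\|_2\le2\eta_J$.

Let $F$ and $F'$ be the $S\times S$ and $S\times S^c$ blocks of $T$. Then $\|F\|_{2\to2}\le1/2$. Every $v\in\ker A$ satisfies $v_S=Fv_S+F'v_{S^c}$, that is,
\[
v_S=Wv_{S^c},\qquad W=(I-F)^{-1}F' .
\]
The columns of $W$ have norm at most $4\eta_J=1/(2\sqrt\lambda)$ and are independent of the signs. By Proposition~\ref{app:hoeffding}, outside an event of probability $2ne^{-2\lambda}\le\varepsilon/4$, we have $|\langle We_i,\sgn x_S\rangle|<1$ for all $i\notin S$. A non-zero $v\in\ker A$ has $v_{S^c}\neq0$, and therefore
\[
|\langle v_S,\sgn x_S\rangle|<\|v_{S^c}\|_1 .
\]
Proposition~\ref{app:FR} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $K\ge1$. Apply Proposition~\ref{app:BDJR} to the set $\{v:\|v\|_1\le\sqrt K,\ \|f_v\|_\nu=1\}$, with $\delta$ a small absolute constant. If $m\ge CK(\ln(en)\ln^2(2K)+\ln(2/\varepsilon))$, then with probability at least $1-\varepsilon$ we have $\|f_v\|_\emp\ge1/2$ on this set. By homogeneity,
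\begin{equation}\label{lowerRIP}
\|f_v\|_\nu\le\max\big(2\|f_v\|_\emp,\ K^{-1/2}\|v\|_1\big)\qquad(v\in\C^n).
\end{equation}
In each case we shall deduce that
\begin{equation}\label{goal}
\|v\|_q\le\tfrac14s^{-1/p}\|v\|_1\qquad(v\in\ker A).
\end{equation}
Then $\|v_S\|_1\le s^{1/p}\|v\|_q\le\|v\|_1/4$ for every $|S|\le s$, and Proposition~\ref{app:FR} applies to all $s$-sparse vectors.

(a) Since $b_k^{2-p}\le\max(1,b_k)$, parts (ii) and (iii) of Proposition~\ref{prop:main} give $\|v\|_q\le C\|f_v\|_{\nu^\star}$. With $K=Cs^{2/p}$, \eqref{lowerRIP} yields
\begin{equation}\label{robust}
\|v\|_q\le C\|f_v\|_\emp+\tfrac14s^{-1/p}\|v\|_1\qquad(v\in\C^n),
\end{equation}
which contains \eqref{goal}.

(b) Since $(2-p)/p+2/q=1$, parts (i) and (ii) of Proposition~\ref{prop:main} and H\"older's inequality give
\begin{equation}\label{unweighted}
\|v\|_q^q\le\frac Cn\sum_k|f_v(z_k)|^q .
\end{equation}
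For uniform $\nu$ and $v\in\ker A$, the right-hand side is at most $C\|v\|_1^{q-2}\|f_v\|_\nu^2\le C\|v\|_1^q/K$. So \eqref{goal} holds with $K=Cs^{q/p}=Cs^{1/(p-1)}$.

In both cases $\ln(2K)\le C\ln(8n/\varepsilon)$, because $s\le n$. This gives the stated conditions on $m$.
\end{proof}

\begin{rem}
Recovery in (a) is stable. Let $x$ be arbitrary, and suppose that the values $f_x(z_{k_t})$ are known up to a root mean square error $\eta$. Let $\hat x$ minimise the $\ell^1$ norm under this constraint. For $|S|\le s$, the difference $v=\hat x-x$ satisfies $\|f_v\|_\emp\le2\eta$ and $\|v\|_1\le2s^{1/p}\|v\|_q+2\|x_{S^c}\|_1$. By \eqref{robust}, $\|\hat x-x\|_q\le C\eta+s^{-1/p}\|x_{S^c}\|_1$.
\end{rem}

\section{Optimal sampling strategies}\label{sec:opt}

We now prove Theorem~\ref{thm:lower}. In both examples the nodes are placed at zeros of a sparse polynomial. Let
\[
\mathcal C_\alpha=\{\zeta\ne0:|\arg\zeta|\le\pi\alpha\},\qquad
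I_k=\{e^{2\pi\ii(k+\delta)/n}:|\delta|\le\alpha\}.
\]
The sector $\mathcal C_\alpha$ is convex. For $G=\sum_jG_jz^j$ of degree less than $n/2$, put $G^\dagger=\sum_j\overline{G_j}z^{n-j}$.

\begin{lemma}\label{lem:zeros}
If $G(I_k)\subset\mathcal C_\alpha$ or $-G(I_k)\subset\mathcal C_\alpha$, then some $z\in I_k$ satisfies $z^n=G(z)/\overline{G(z)}$. This point is a zero of $G-G^\dagger$.
\end{lemma}

\begin{proof}
The continuous function $\delta\mapsto\pi\delta-\arg(\pm G(e^{2\pi\ii(k+\delta)/n}))$ is non-positive at $-\alpha$ and non-negative at $\alpha$. At a zero of it, $z^n=e^{2\pi\ii\delta}=G(z)/\overline{G(z)}$. Finally, $G^\dagger(z)=z^n\overline{G(z)}$ on $\T$.
\end{proof}

\noindent\textbf{Arbitrary choice of rows.} We construct a sparse vector whose $\ell^1$ norm is large although all its samples have modulus one.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The function $(1-z)^{-2\alpha}=\sum_jh_jz^j$ belongs to the Hardy space $H^1$, with $h_0=1$ and $c(j+1)^{2\alpha-1}\le h_j\le1$. Its boundary values lie in the closed convex set $\{\zeta\in\mathcal C_\alpha:\re\zeta\ge\frac12\cos\pi\alpha\}$. So do those of its Fej\'er mean
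\[
H(z)=\sum_{j=0}^d\Big(1-\frac j{d+1}\Big)h_jz^j,\qquad d=\Big\lfloor\frac{s-1}2\Big\rfloor .
\]
By Lemma~\ref{lem:zeros} there is an $\alpha$-grid with $z_k^n=H(z_k)/\overline{H(z_k)}$ for all $k$.

Define $x$ by $f_x=H-H^\dagger+z^n$. The terms of degree $n$ cancel, and at most $2d+1\le s$ terms remain. We have
\[
\|x\|_1\ge H(1)\ge c_1s^{2\alpha},\qquad|f_x(z_k)|=1\quad\text{for all }k,
\]
where $c_1=c_1(\alpha)>0$. Since $|H'|\le d^2$ on the disc and $|H|\ge c$ on $\T$, the function $H/\overline H$ is $Cs^2$-Lipschitz on $\T$. Summing a geometric series gives, for $k\ne l$,
\[
|a_k^*a_l|=\frac{|z_k^n-z_l^n|}{n|z_k-z_l|}\le\frac{Cs^2}n .
\]
Take any $m\le s^2$ distinct rows; repetitions and rescalings do not affect \eqref{BP}. If $n\ge2Cs^4$, all eigenvalues of their Gram matrix are at least $1/2$. The data $(a_k^*x)$ have Euclidean norm $\sqrt{m/n}$. So the solution $x'$ of least Euclidean norm satisfies
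\[
\|x'\|_1\le\sqrt n\,\|x'\|_2\le\sqrt{2m}.
\]
This is smaller than $\|x\|_1$ when $m<c_1^2s^{4\alpha}/2$.
\end{proof}

\noindent\textbf{Uniform sampling.} We need a sparse polynomial of degree less than $n$ that vanishes at almost all nodes. For $G-G^\dagger$ to have such a degree we need $G(0)=0$, and then $G$ cannot stay in $\mathcal C_\alpha$. The next lemma makes it pass from $\mathcal C_\alpha$ to $-\mathcal C_\alpha$ on two very short arcs.

\begin{lemma}\label{lem:sparse}
Let $1/4<\alpha<1/2$ and $(1-2\alpha)/(2\alpha)<\theta<1$. For every large integer $L$ there is an odd polynomial $G$ of degree at most $4L^23^L$, with at most $C_{\alpha,\theta}L^63^{\theta L}$ non-zero coefficients, such that
\[
G(e^{\ii t})\in\mathcal C_\alpha\qquad\text{whenever }\ \sin t\ge L3^{-L}.
\]
\end{lemma}

\begin{proof}
We start from a function with the right argument and make each of its scales sparse by periodisation. The aliases so created are then dominated by terms that lie in the sector.

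Choose $a\in(1/2,2\alpha)$ such that $\beta=1-a$ satisfies $\beta<a\theta$. Constants may depend on $a$ and $\theta$. Put
\[
J=\lceil\theta L\rceil,\qquad d=3^J,\qquad r_l=1-3^{-l},\qquad K_l=3^{l-J},\qquad\eta_l=3^{l\beta}d^{-a}.
\]
Sums over $l$ run over $J<l\le L$. Note that $\sum_l\eta_l\le C3^{(\beta-a\theta)L}$, which decays exponentially in $L$.

Let $z=e^{\ii t}$ with $0<t<\pi$ and $y=\sin t\ge L3^{-L}$. Call $l$ \emph{far} if $y\ge1/K_l$, and \emph{near} otherwise. Set
\[
M_l=3^{l\beta}\big(1+d|\sin K_lt|\big)^{-a},\qquad M=\sum_{l\text{ far}}M_l .
\]
If $l$ is near, then $\dist(t,\pi\Z)<\pi/(2K_l)$, so $|\sin K_lt|\ge2K_ly/\pi$. Since $0<\beta<a$,
\begin{equation}\label{near}
\sum_{l\text{ near}}M_l\le C\sum_l3^{l\beta}(1+3^ly)^{-a}\le Cy^{-\beta}.
\end{equation}
We shall use that $|1-\rho e^{2\ii u}|$ is comparable to $1-\rho+|\sin u|$, uniformly in $0\le\rho\le1$ and real $u$.

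\emph{Step 1: the model function.} Let $g(z)=-\ii z(1-z^2)^{-\beta}$. Then
\[
g(e^{\ii t})=(2y)^{-\beta}e^{\ii a(t-\pi/2)}\in\mathcal C_{a/2}.
\]
Put $g_l(z)=g(r_lz)-g(r_{l-1}z)$, so that $g(r_Lz)=g(r_Jz)+\sum_lg_l(z)$. The bound $|g'(\rho e^{\ii u})|\le C(1-\rho+|\sin u|)^{-1-\beta}$ gives
\begin{equation}\label{pieces}
|g(z)-g(r_Lz)|\le\frac CL\,y^{-\beta},\qquad
|g_l(e^{\ii u})|\le C3^{l\beta}\big(1+3^l|\sin u|\big)^{-1-\beta}\quad(u\in\mathbb R).
\end{equation}

\emph{Step 2: periodisation.} The function $\hat g_l(z)=\sum_{\zeta^{K_l}=1}g_l(\zeta z)$ is an odd power series in $z^{K_l}$. As $K_l$ is odd, the $K_l$ angles $t+2\pi j/K_l$ are equally spaced modulo $\pi$. Let $u$ be one of them that is closest to $\pi\Z$.

Since $K_l|\sin u|\ge|\sin K_lu|=|\sin K_lt|$, the term at $u$ is at most $CM_l$ by \eqref{pieces}. The other terms contribute at most
\[
C3^{l\beta}\sum_{j\ge1}(dj)^{-1-\beta}\le C\eta_l\le CM_l .
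\]
If $l$ is near, then $u=t$. Therefore
\begin{equation}\label{aliases}
\sum_l|\hat g_l(z)-g_l(z)|\le CM+C\sum_l\eta_l .
\end{equation}

\emph{Step 3: the dominating terms.} Define
\[
h_l(z)=(1-r_Jz^{2K_l})^{-a},\qquad\sigma_l(t)=\sum_{j=1}^{K_l}\frac{\sin(2j-1)t}{2j-1}.
\]
Then $h_l(z)\in\mathcal C_{a/2}$, and $\eta_l|h_l(z)|$ is comparable to $M_l$. The infinite series corresponding to $\sigma_l$ equals $\pi/4$ on $(0,\pi)$. Also $\sum_{j\le N}\sin(2j-1)t=\sin^2(Nt)/y\in[0,1/y]$. Abel summation thus gives $\sigma_l\ge0$ and $|\pi/4-\sigma_l|\le1/(2K_ly)$. In particular $\sigma_l\ge1/4$ for far $l$.

Let $B\ge1$ be a parameter. Until it is fixed, constants do not depend on it. By convexity of the sector, and by taking real parts,
\begin{equation}\label{Phi}
\Phi:=g+B\sum_l\eta_l\sigma_lh_l\in\mathcal C_{a/2},\qquad|\Phi|\ge c\,(y^{-\beta}+BM).
\end{equation}

We now sparsify $\sigma_l$ by Maurey's empirical method \cite{P}. Its coefficients are positive, with sum $\Sigma\le CL$. Hence $\sigma_l$ is the mean of a random function $\Sigma\sin(2j-1)t$. Average $\lceil CB^4L^3\rceil$ independent copies. By Hoeffding's inequality and a union bound, some realisation $\hat\sigma_l$ is within $B^{-2}/2$ of $\sigma_l$ at $20K_l$ equally spaced points of a period. The degree is less than $2K_l$, so Bernstein's inequality for the derivative gives
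\begin{equation}\label{maurey}
\|\hat\sigma_l-\sigma_l\|_\infty\le B^{-2},\qquad\|\hat\sigma_l\|_\infty\le CL .
\end{equation}

\emph{Step 4: assembly.} Put
\[
G_1(z)=g(r_Jz)+\sum_l\Big(\hat g_l(z)+B\eta_l\,\hat\sigma_l(t)\,\big(h_l(z)-1\big)\Big).
\]
As a Laurent polynomial in $z$, $\hat\sigma_l$ has odd exponents of modulus less than $2K_l$. The exponents of $h_l-1$ are positive multiples of $2K_l$. So $G_1$ contains only odd positive powers of $z$. Moreover,
\[
G_1-\Phi=\big(g(r_Lz)-g(z)\big)+\sum_l(\hat g_l-g_l)+B\sum_l\eta_l(\hat\sigma_l-\sigma_l)h_l-B\sum_l\eta_l\hat\sigma_l .
\]
By \eqref{near}, \eqref{pieces}, \eqref{aliases} and \eqref{maurey},
\[
|G_1-\Phi|\le C\Big(\frac{y^{-\beta}}L+M+\frac{M+y^{-\beta}}B+BL\sum_l\eta_l\Big).
\]
In view of \eqref{Phi} and $y^{-\beta}\ge1$, this is at most $C(1/L+1/B+BL\sum_l\eta_l)|\Phi|$. Let $\kappa=\sin(\pi\alpha-\pi a/2)>0$. Fix $B$ large enough. Then $|G_1-\Phi|\le\kappa|\Phi|/2$ for all large $L$.

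It remains to truncate. The Taylor coefficients of $g$ and of $(1-z)^{-a}$ have modulus at most $1$. View $g(r_Jz)$, $\hat g_l$ and $h_l$ as power series in $z$, $z^{K_l}$ and $z^{2K_l}$ respectively. In each, the $j$-th coefficient has modulus at most $3^Le^{-j/d}$. Discard the terms with $j>dL^2$, and call the resulting polynomial $G$.

On $\T$ we have $|G-G_1|\le C^Le^{-L^2}$, while $|\Phi|\ge c$. Thus $|G-\Phi|\le\kappa|\Phi|$ for large $L$, and so $G(z)\in\mathcal C_\alpha$. The degree of $G$ is at most $2K_LdL^2+2K_L\le4L^23^L$. Its number of terms is at most $CL\cdot dL^2\cdot L^3\le CL^63^{\theta L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Choose $\theta$ with $(1-2\alpha)/(2\alpha)<\theta<1/\gamma$. Let $L$ be the largest integer with $2C_{\alpha,\theta}L^63^{\theta L}\le s$, so that $s\le CL^63^{\theta L}$. Take $G$ from Lemma~\ref{lem:sparse} and $n=9L^23^L$. For large $s$ we have $s\le n\le s^C$.

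Since $G(0)=0$ and $\deg G<n/2$, the identity $f_v=G-G^\dagger$ defines a non-zero $s$-sparse vector $v\in\C^n$. Let $S$ be a set of size $s$ containing its support.

As $G$ is odd, Lemma~\ref{lem:zeros} applies to every arc $I_k$ that avoids $\{e^{\ii t}:|\sin t|<L3^{-L}\}$. In these arcs place $z_k$ at a zero of $f_v$. In the remaining arcs, of which there are at most $CnL3^{-L}$, take $\delta_k=0$. For $m\le s^\gamma$ uniform draws,
\begin{equation}\label{miss}
\Pp(Av\ne0)\le Cs^\gamma L3^{-L}\le CL^{6\gamma+1}3^{(\theta\gamma-1)L}.
\end{equation}
This tends to zero, which proves the first assertion.

Let $x$ have support $S$ and random signs. Conditioning on all signs but one, at an index where $v_j\ne0$, shows that $\langle v,\sgn x\rangle\ne0$ with probability at least $1/2$. In that case $\|x+\xi v\|_1<\|x\|_1$ for a suitable small $\xi\in\C$. If also $Av=0$, then $x$ is not a minimiser. The two events are independent, so this happens with probability at least $1/3$.
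\end{proof}

\begin{rem}
The bound \eqref{miss} holds for every density with $\nu_k\le C/n$. This includes the density proportional to the lengths of the Voronoi cells of the nodes. Compensating for the local spacing in this way does not improve the exponent.
\end{rem}

\begin{rem}
Suppose that $v\ne0$ is $s$-sparse and that $A_0v$ has $s'$ non-zero entries. Then \eqref{unweighted} and $\|v\|_1\le s^{1/p}\|v\|_q$ give $s^{1/(p-1)}s'\ge cn$. For $1/4<\alpha<1/2$, the Donoho--Stark inequality $ss'\ge n$ \cite{DS} is therefore replaced by $s^\gamma s'\ge cn$. This holds on all $\alpha$-grids if $\gamma>2\alpha/(1-2\alpha)$. By the construction above, it fails if $\gamma<2\alpha/(1-2\alpha)$.
\end{rem}

\section{Conclusion}

On a perturbed Cartesian grid, Kadec's constant is the exact threshold beyond which uniform subsampling needs a higher power of the sparsity. The density proportional to $\|a_k\|_\infty\|Xa_k\|_\infty$ has the best possible worst-case exponent, both for random and for arbitrary signs. For random signs it keeps the cost linear until nodes can collide. We have determined the exponents only: we have not optimised the logarithmic factors, and for $\alpha\ge1/4$ Theorem~\ref{thm:all} loses an arbitrarily small power of $s$. Wavelet sparsity, and radial or spiral trajectories, are not covered.

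\section*{Appendix}

\begin{prop}[Weighted inequalities \cite{HMW,HY}; see also \cite{DL}]\label{app:weights}
Let $W>0$ be a weight on $\T$ whose $A_2$ constant
\[
\sup_I\Big(\frac1{|I|}\int_IW\Big)\Big(\frac1{|I|}\int_IW^{-1}\Big),
\]
with the supremum taken over arcs, is at most $Q$. Then the Riesz projection $f\mapsto\sum_{j\ge0}\hat f(j)\zeta^j$ and the maximal operator $f\mapsto\sup_N|\sum_{|j|\le N}\hat f(j)\zeta^j|$ are bounded on $L^2(W)$, with bounds depending only on $Q$.
\end{prop}

\begin{prop}[Matrix Chernoff inequality \cite{T}]\label{app:chernoff}
Let $Q_1,\dots,Q_m$ be i.i.d.\ Hermitian $s\times s$ matrices with positive definite mean $\bar Q$, and suppose that $0\preceq Q_t\preceq B\bar Q$. Then $\frac1m\sum_tQ_t\succeq\frac12\bar Q$ with probability at least $1-se^{-m/(8B)}$.
\end{prop}

\begin{prop}[Vector Bernstein inequality {\cite[Proposition 7]{KG}}]\label{app:bernstein}
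Let $Y_t$ be independent centred random vectors with $\|Y_t\|_2\le B$ and $\sum_t\E\|Y_t\|_2^2\le\sigma^2$. For $0\le u\le\sigma^2/B$,
\[
\Pp\Big(\Big\|\sum_tY_t\Big\|_2\ge u\Big)\le\exp\Big(\frac14-\frac{u^2}{8\sigma^2}\Big).
\]
\end{prop}

\begin{prop}[Hoeffding's bound for random signs {\cite[Chapter 8]{FR}}]\label{app:hoeffding}
If $\epsilon$ is a Rademacher or Steinhaus sequence and $v\ne0$ is a complex vector, then $\Pp(|\langle v,\epsilon\rangle|\ge u\|v\|_2)\le2e^{-u^2/2}$ for all $u>0$.
\end{prop}

\begin{prop}[{\cite[Theorem 1.1]{BDJR}}]\label{app:BDJR}
There are absolute constants $\delta_0,c_0,c_1>0$ with the following property. Let $Y,Y_1,\dots,Y_m\in\C^n$ be i.i.d.\ with $\|Y\|_\infty\le1$. Let $K\ge1$, $\mathcal T\subset\{v:\|v\|_1\le\sqrt K\}$ and $0<\delta<\delta_0$. If $m\ge c_0\delta^{-2}K\ln(en)\ln^2(K/\delta)$, then with probability at least $1-2e^{-\delta^2m/K}$,
\[
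\sup_{v\in\mathcal T}\Big|\frac1m\sum_{t=1}^m|\langle v,Y_t\rangle|^2-\E|\langle v,Y\rangle|^2\Big|
\le c_1\delta\Big(1+\sup_{v\in\mathcal T}\E|\langle v,Y\rangle|^2\Big).
\]
\end{prop}

\begin{prop}[{\cite[Theorem 4.26]{FR}}]\label{app:FR}
A vector $x$ with support $S$ is recovered if $|\langle v_S,\sgn x_S\rangle|<\|v_{S^c}\|_1$ for every non-zero $v\in\ker A$.
\end{prop}

\end{document}
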